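# Competitive epidemic networks with any number of survival-of-the-fittest outcomes: almost global exclusion with order-optimal margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ competing viruses with common recovery rates in the deterministic networked Susceptible–Infected–Susceptible (SIS) model. For two viruses, it is known that a given network layer can be matched with a second layer so that both single-virus equilibria are locally stable. We strengthen this result in three ways. Suppose that the first layer is strongly connected and above the epidemic threshold, and that the graph of permitted edges is not a directed cycle. First, for every $m$, we construct $m-1$ further layers on this graph, arbitrarily close to the given one, such that all $m$ single-virus equilibria are locally exponentially stable. Second, in these networks every trajectory that starts with all viruses present converges, and from almost every initial state exactly one virus survives. Third, all invasion numbers are at most $1-cm^{-2/d}$, where $c>0$ does not depend on $m$ and $d+1$ is the rank of the node–cycle incidence matrix of the graph. We prove that no choice of layers on the graph gives a margin of better order in $m$, and that on a directed cycle two stable single-virus equilibria are impossible. A four-step construction procedure is given and illustrated in closed form.

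## 1. Introduction

Network models of epidemics describe populations, represented by nodes, that transmit a disease along the edges of a graph. In the Susceptible–Infected–Susceptible (SIS) framework, a single virus either dies out or settles at a unique endemic equilibrium [1]. More can happen when several viruses compete, each spreading over its own network layer, and infection by one excludes infection by the others [2, 3, 4]. The viruses may coexist, or one may eliminate the rest. The second case is called a survival-of-the-fittest outcome, or competitive exclusion.

The winner can depend on the initial state. Castillo-Chavez, Huang and Li [2] showed this for a special three-node network. Ye, Anderson and Liu [5] characterized the stability of the two survival-of-the-fittest equilibria of a general bivirus network. The work closest to ours is that of Ye, Anderson, Janson, Gracy and Johansson [6]. Starting from an essentially arbitrary layer for virus 1, they use a perturbation argument to find a layer for virus 2 that makes both equilibria locally exponentially stable.

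That theorem leaves three questions open.

The first is whether the battle has a winner from a typical initial state. Local stability does not decide this: Anderson and Ye [7] give a four-node network in which both survival-of-the-fittest equilibria and also two coexistence equilibria are stable.

The second is whether there can be more than two possible winners, a direction proposed in [6]. Gracy, Ye, Anderson and Uribe [8] give local stability conditions for three viruses, and prove global convergence when the three are identical. They also show that the system is not monotone, so the convergence theory of [5] does not extend to it.

The third is how stable the outcomes can be made. The theorem in [6] gives no bound on the margin of stability.

This paper addresses the three questions together, for viruses with common recovery rates. We fix a strongly connected graph of permitted edges that is not a directed cycle, and any strongly connected layer on it that is above the epidemic threshold. For every $m$, we complete this layer to an $m$-virus network in which each virus can win and, from almost every initial state, some virus does win (Theorem 1). The stability margin is at least $cm^{-2/d}$, where the integer $d$ is determined by the cycles of the graph. For $m=2$, the network has exactly one coexistence equilibrium, which is a saddle. We then show that the order $m^{-2/d}$ cannot be improved by any layers on the graph, however large their infection rates, and that directed cycles must be excluded (Theorem 2).

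We draw on several earlier ideas. From [6] we take the device of first changing a left Perron vector and then displacing the endemic equilibrium. We couple these two changes through the quadratic scoring rule of Brier [9]. The reduction of a fixed number of similar strains to replicator-type equations is known in adaptive dynamics [10, 11] and for SIS models with co-colonization [12]. Concavity in a trait variable is used to prove concentration in [13], and smooth dependence of time-varying growth rates on a trait is used in [14]. The upper bound uses one half of the Donsker–Varadhan formula [15]. The main difficulty here is to make the global analysis uniform in $m$, which is needed to reach the optimal order.

### Paper Outline

Section 2 gives the model and the design problem. Section 3 states the theorems and the construction. Section 4 contains two case studies, and Section 5 concludes. The proofs are in the appendices.

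### Notation and Preliminaries

We write $\rho(M)$ and $\sigma(M)$ for the spectral radius and spectral abscissa of $M$, and $\mathbf 1$ for the all-ones vector. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $|v|_H^2=v^\top Hv$ for positive definite $H$. Inequalities between vectors or matrices, and exponentials of vectors, are entrywise. The semidefinite order is $\preceq$. A matrix is Metzler if its off-diagonal entries are nonnegative.

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph on $n\ge2$ nodes, with self-loops allowed. A nonnegative matrix $B$ is *supported on* $\mathcal G$ if $b_{ij}>0$ implies $(j,i)\in\mathcal E$. A *circulation* is such a matrix $F$ whose entries sum to one and which satisfies $F\mathbf 1=F^\top\mathbf 1$. This common vector is its *marginal*.

A *cycle* is a simple directed cycle, possibly a self-loop. For a cycle $Z$ of length $|Z|$, let $F_Z$ be the circulation with weight $1/|Z|$ on each edge of $Z$. Its marginal $\nu_Z$ is the uniform distribution on the nodes of $Z$. By flow decomposition, every circulation is a convex combination of the $F_Z$. Define
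$$d=\dim\operatorname{span}\{\nu_Z: Z\text{ is a cycle of }\mathcal G\}-1 .$$
Thus $d+1$ is the rank of the node–cycle incidence matrix. We have $d=0$ exactly when $\mathcal G$ is a directed cycle. Indeed, $d=0$ forces every cycle to visit all nodes, and an edge added to such a cycle creates a shorter one.

## 2. Multivirus Network Model

Let $x_i^k(t)$ be the fraction of population $i$ infected with virus $k$. Let $w=\sum_{k=1}^m x^k$, so that $s=\mathbf 1-w$ is the vector of susceptible fractions. The dynamics are [4, 8]
$$\dot x^k=D\big(-I+\operatorname{diag}(s)B_k\big)x^k,\qquad k=1,\dots,m. \tag{1}$$
Here $D$ contains the recovery rates, and $DB_k$ contains the infection rates of virus $k$. The model in [6] is the case $m=2$, $D=I$.

**Assumption 1.** The matrix $D$ is a fixed positive diagonal matrix, common to all viruses.

**Assumption 2.** Each $B_k$ is nonnegative and irreducible, with $\rho(B_k)>1$.

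A matrix with the properties in Assumption 2 is called a *layer*. It is a *layer on* $\mathcal G$ if it is also supported on $\mathcal G$.

The set $\Delta=\{(x^1,\dots,x^m):x^k\ge0,\ w\le\mathbf 1\}$ is positively invariant [4]. Virus $k$ is *present* if $x^k\ne0$, a property that does not change along a solution. We write $\Delta_+$ for the subset of $\Delta$ where all viruses are present.

For a layer $B$, the single virus system
$$\dot x=D\big(-I+(I-\operatorname{diag}(x))B\big)x \tag{2}$$
has a unique nonzero equilibrium in $[0,1]^n$, called the endemic equilibrium. Let $\bar x^l$ be the endemic equilibrium of $B_l$. The $l$th *survival-of-the-fittest equilibrium* of (1) has $x^l=\bar x^l$ and $x^k=0$ for $k\ne l$. An equilibrium with at least two viruses present is a *coexistence equilibrium*. The *invasion numbers* and the *margin* of the network are
$$R_{kl}=\rho\big(\operatorname{diag}(\mathbf 1-\bar x^l)B_k\big),\qquad \delta=1-\max_{k\ne l}R_{kl}. \tag{3}$$

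**Proposition 1** (see [5] for $m=2$ and [8] for $m=3$). *The $l$th survival-of-the-fittest equilibrium is locally exponentially stable if and only if $R_{kl}<1$ for all $k\ne l$.*

The argument is the same for every $m$. The Jacobian is block triangular. One diagonal block is the Jacobian of (2) at $\bar x^l$, which is Hurwitz. The others are the Metzler matrices $D(-I+\operatorname{diag}(\mathbf 1-\bar x^l)B_k)$, which are Hurwitz exactly when $R_{kl}<1$.

**Problem formulation.** Given $\mathcal G$, a layer $B_1=A$ on $\mathcal G$ and an integer $m\ge 2$, we seek layers $B_2,\dots,B_m$ on $\mathcal G$ with $\delta>0$, so that each virus can win. We also require that almost every initial state lead to a survival-of-the-fittest equilibrium, and we ask how large $\delta$ can be as $m$ grows.

**Remark 1.** The graph $\mathcal G$ records which edges the designer may use. Taking it to be the graph of $A$ forbids new edges. Taking it to be complete, with self-loops, imposes no restriction.

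## 3. Main Results

We first list the standard results that we use. We then state the two theorems and describe the construction.

### 3.1. Preliminaries on matrices, single virus systems and invariant manifolds

**(P1)** If $M$ is irreducible and Metzler, then $\sigma(M)$ is a simple eigenvalue with positive left and right eigenvectors $a,b$, and all other eigenvalues have smaller real part [16]. Hence $\sigma$ and the normalized eigenvectors are smooth on a neighbourhood of $M$ in $\mathbb R^{n\times n}$, and $\sigma(M+N)=\sigma(M)+a^\top Nb/a^\top b+O(\|N\|^2)$. For nonnegative matrices, $\sigma=\rho$.

**(P2)** The endemic equilibrium $\bar x$ of a layer $B$ satisfies $0<\bar x<\mathbf 1$ and attracts all of $[0,1]^n\setminus\{0\}$ under (2) [1]. The Jacobian $J$ at $\bar x$ is Metzler and satisfies $J\bar x<0$, so it is Hurwitz. By the implicit function theorem, $\bar x$ depends smoothly on $B$.

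**(P3)** The comparison principle for sub- and supersolutions holds for cooperative systems [17]. These include (2) on $[0,1]^n$ and linear systems with a time-varying Metzler matrix.

**(P4)** Let $f$ be smooth, with $f(y_0,\mu_0)=0$ and $\partial_yf(y_0,\mu_0)$ Hurwitz. A solution of $\dot y=f(y,\mu(t))$ stays in any prescribed neighbourhood of $y_0$ for all $t\ge0$, provided that $|y(0)-y_0|$ and $\sup_t|\mu(t)-\mu_0|$ are small enough [18, Lemma 9.2].

**(P5)** Let a smooth system $\dot y=f(y,h)$ have a $q$-dimensional manifold of equilibria at $h=0$. Let $\mathcal K$ be a compact subset of it on which all eigenvalues of the Jacobian, apart from $q$ zeros, have negative real parts. Then the system extended by $\dot h=0$ has a locally invariant $C^3$ manifold that contains $\mathcal K\times\{0\}$ and is tangent there to the centre subspaces. This manifold contains every solution that stays in a certain neighbourhood of $\mathcal K\times\{0\}$ for all $t\in\mathbb R$ [19, Theorem 9.1].

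**(P6)** If the Jacobian at an equilibrium of a smooth system has an eigenvalue with positive real part, then the states converging to that equilibrium form a Lebesgue null set. Indeed, they lie in countably many preimages, under the flow, of a local centre-stable manifold [20, Theorem III.7].

Finally, for a layer $B$ with endemic equilibrium $\bar x$, put $\bar X=\operatorname{diag}(\bar x)$ and
$$P_B=\bar X^{-1}(I-\bar X)B\bar X. \tag{4}$$
The equilibrium equation says that $P_B\mathbf 1=\mathbf 1$. So $P_B$ is an irreducible stochastic matrix, with a positive stationary distribution $\pi_B$. If $B$ is supported on $\mathcal G$, then $F_B=\operatorname{diag}(\pi_B)P_B$ is a circulation with marginal $\pi_B$.

### 3.2. Existence of $m$ stable survival equilibria, and the best margin

**Theorem 1.** *Suppose that $\mathcal G$ is not a directed cycle. Let $A$ be any layer on $\mathcal G$, and let $\varepsilon>0$. There is a constant $c=c(\mathcal G,A,D,\varepsilon)>0$ such that, for every $m\ge2$, there are layers $B_1=A,B_2,\dots,B_m$ on $\mathcal G$ with $\|B_k-A\|\le\varepsilon$ for which (1) has the following properties.*

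1. *The margin satisfies $\delta\ge c\,m^{-2/d}$. In particular, all $m$ survival-of-the-fittest equilibria are locally exponentially stable.*
2. *Every trajectory starting in $\Delta_+$ converges to an equilibrium. For all initial states in $\Delta$ outside a closed Lebesgue null set, the trajectory converges to a survival-of-the-fittest equilibrium.*
3. *If $m=2$, there is exactly one coexistence equilibrium. It is hyperbolic and has exactly one unstable eigenvalue.*

*Properties 1–3 remain true if each $B_k$ is replaced by any nonnegative matrix within distance $c\,m^{-2/d}$ of it.*

The proof is in Appendix B. The constructed layers are positive wherever $A$ is. So if $\mathcal G$ is the graph of $A$, all the viruses spread over the same edges.

With $m=2$ and $\mathcal G$ complete, Property 1 gives the existence conclusion of [6, Theorem 1]. Properties 2 and 3 go further even in this case, since they rule out stable coexistence.

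The next theorem, proved in Appendix C, shows that the hypothesis on $\mathcal G$ and the exponent $2/d$ are both sharp. It does not require the layers to be close to each other or uniformly bounded.

**Theorem 2.**

1. *If $\mathcal G$ is a directed cycle, any two layers on $\mathcal G$ satisfy $R_{12}R_{21}\ge1$. Hence at most one survival-of-the-fittest equilibrium is locally exponentially stable.*
2. *Otherwise, there is a constant $C_{\mathcal G}$, depending only on $\mathcal G$, such that any $m\ge2$ layers on $\mathcal G$ satisfy $\delta\le C_{\mathcal G}\,m^{-2/d}$.*

The first statement is consistent with [6], whose construction may add edges to the graph of $A$.

### 3.3. Systematic construction procedure

We embed $A$ in a $d$-parameter family of layers, none of which can invade another, and then sample the family on a lattice. Only the last step depends on $m$. From now on $\bar x$ denotes the endemic equilibrium of $A$.

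**Step 1.** Compute $\bar x$, $\pi_A$ and $F_A$. Since $\pi_A$ lies in the span of the $\nu_Z$, we can choose cycles $Z_1,\dots,Z_d$ such that $\pi_A,\nu_{Z_1},\dots,\nu_{Z_d}$ are linearly independent. Let $U\in\mathbb R^{n\times d}$ have columns $\nu_{Z_j}-\pi_A$. By linear independence, there is $W\in\mathbb R^{n\times d}$ with $\pi_A^\top W=0$ and $U^\top W=I$.

**Step 2.** For a small $\kappa>0$ and $\theta\in\mathbb R^d$ near the origin, set
$$F(\theta)=F_A+\sum_{j=1}^d\theta_j(F_{Z_j}-F_A),\qquad \pi(\theta)=\pi_A+U\theta,\qquad P(\theta)=\operatorname{diag}(\pi(\theta))^{-1}F(\theta),$$
$$z(\theta)=W\theta-\tfrac12|\theta|^2\mathbf 1,\qquad s(\theta)=\operatorname{diag}(\mathbf 1-\bar x)\,e^{\kappa z(\theta)},\qquad \bar x(\theta)=\mathbf 1-s(\theta),$$
and
$$B(\theta)=\operatorname{diag}(s(\theta))^{-1}\operatorname{diag}(\bar x(\theta))\,P(\theta)\,\operatorname{diag}(\bar x(\theta))^{-1}. \tag{5}$$
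Because $\pi(\theta)^\top W=\theta^\top$ and $\pi(\theta)^\top\mathbf 1=1$, we have
$$\pi(\theta)^\top\big(z(\varphi)-z(\theta)\big)=-\tfrac12|\theta-\varphi|^2. \tag{6}$$
This identity puts every invader $\theta$ at a disadvantage against every resident $\varphi\neq\theta$. To make this precise, define
$$M(\theta,s)=D\big(-I+\operatorname{diag}(s)B(\theta)\big),\qquad \Lambda(\theta,s)=\sigma(M(\theta,s)).$$

**Lemma 1.** *For every sufficiently small $\kappa>0$, there are a neighbourhood $\mathcal N$ of the origin and constants $c_1,C_1>0$ such that the following hold.*

1. *$B(0)=A$. For nonnegative $\theta\in\mathcal N$, the matrix $B(\theta)$ is a layer on $\mathcal G$, is positive wherever $A$ is, and has endemic equilibrium $\bar x(\theta)$.*
2. *For nonnegative $\theta,\varphi\in\mathcal N$, we have $\rho\big(\operatorname{diag}(s(\varphi))B(\theta)\big)\le1-\frac\kappa4|\theta-\varphi|^2$.*
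3. *For all $\theta,\varphi\in\mathcal N$, we have $-C_1|\theta-\varphi|^2\le\Lambda(\theta,s(\varphi))\le-c_1|\theta-\varphi|^2$.*

By (P1), $\Lambda$ is smooth near $(0,s(0))$. The third statement therefore shows that $H=-\partial_\theta^2\Lambda(0,s(0))$ is positive definite and that
$$\partial_\theta\Lambda(\varphi,s(\varphi))=0,\qquad \Lambda(\theta,s(\varphi))=-\tfrac12|\theta-\varphi|_H^2+O\big((|\theta|+|\varphi|)^3\big). \tag{7}$$

**Step 3.** Put the lattice in general position, in the following sense. Given a positive definite matrix $Q$, a nonempty affinely independent set $S\subset\mathbb Z^d$ lies on a unique $|\cdot|_Q$-sphere whose centre is in the affine hull of $S$. Call $Q$ *generic* if, for every such $S$, this sphere contains no other point of $\mathbb Z^d$. Choose $\Gamma$ as in the next lemma.

**Lemma 2.** *There is an invertible matrix $\Gamma$ with positive entries such that $\Gamma^\top H\Gamma$ is generic.*

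**Step 4.** Given $m$, let $L=\max\{1,\lfloor m^{1/d}\rfloor-1\}$. List the points of $\{0,1,\dots,2L\}^d$, starting with the origin and placing the points whose coordinates are all even before the others. Since $m<(L+2)^d\le(2L+1)^d$, we can take the first $m$ points $v_1,\dots,v_m$. Set
$$h=\eta/L,\qquad B_k=B(h\Gamma v_k). \tag{8}$$

The proof of Theorem 1 shows that any sufficiently small $\eta>0$ works for all $m$ at once. Lemmas 1 and 2 are proved in Appendix A.

## 4. Case Studies

### 4.1. Two-node case study

Consider the layer used in the two-node example of [6],
$$A=\begin{bmatrix}3.2&2\\2&3.2\end{bmatrix}.$$
Here $d=1$, $\bar x=\frac{21}{26}\mathbf 1$ and $\pi_A=\frac12\mathbf 1$. Take $Z_1$ to be the self-loop at node 1, so that $W=(1,-1)^\top$, and take $\kappa=\frac14$. Then
$$P(\theta)=\begin{bmatrix}1-a&a\\b&1-b\end{bmatrix},\qquad a=\frac{5(1-\theta)}{13(1+\theta)},\qquad b=\frac5{13},\qquad s(\theta)=\frac5{26}\,e^{-\theta^2/8}\begin{bmatrix}e^{\theta/4}\\e^{-\theta/4}\end{bmatrix}.$$

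Let $\theta\ne\varphi$ lie in $[0,\frac12]$, and put $\zeta=\kappa(z(\varphi)-z(\theta))$. We have $\pi(\theta)=(b,a)^\top/(a+b)$ and $a+b\ge\frac{20}{39}$. Also, $\zeta_1$ and $\zeta_2$ have opposite signs, with $\zeta_1\zeta_2\ge-\kappa^2(\theta-\varphi)^2$. So (6) gives
$$(a-\zeta_1)(b-\zeta_2)-ab\ge\kappa(\theta-\varphi)^2\Big(\frac{10}{39}-\frac14\Big)>0 .$$
One of the factors $a-\zeta_1$ and $b-\zeta_2$ is positive, and hence both are. The diagonal entries of $\operatorname{diag}(e^{-\zeta})-P(\theta)$ are at least these factors, so this matrix is a nonsingular $M$-matrix. Therefore
$$\rho\big(\operatorname{diag}(s(\varphi))B(\theta)\big)=\rho\big(\operatorname{diag}(e^{\zeta})P(\theta)\big)<1 .$$

Thus any $m$ distinct parameters in $[0,\frac12]$ give a two-node network with $m$ stable survival-of-the-fittest equilibria. Theorem 1 adds the global conclusions when the parameters are chosen as in Step 4 with $\eta$ small.

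### 4.2. The effect of topology

The table gives the order of the best margin as $m\to\infty$, for fixed $\mathcal G$ and $A$.

| Graph $\mathcal G$ | $d$ | Order of the best margin |
|---|---|---|
| Directed cycle | $0$ | no positive margin |
| Directed cycle with one extra edge | $1$ | $m^{-2}$ |
| Undirected and bipartite, $n\ge3$ | $n-2$ | $m^{-2/(n-2)}$ |
| Undirected and not bipartite | $n-1$ | $m^{-2/(n-1)}$ |
| Self-loop at every node | $n-1$ | $m^{-2/(n-1)}$ |

Here "undirected" means that each edge is permitted in both directions; the weights need not be symmetric. Each edge then gives a cycle, so a vector orthogonal to all the $\nu_Z$ must alternate in sign along edges. Such vectors form a line in the bipartite case and are zero otherwise. The last row covers metapopulation models with transmission inside every population.

## 5. Conclusion

For viruses with common recovery rates, any layer on a strongly connected graph other than a directed cycle can be completed to a network with any number of possible winners. The completion can be chosen so that almost every initial state produces a winner, and so that the margin has the optimal order $m^{-2/d}$.

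The constants in the upper and lower bounds are not matched, and we have not computed an explicit threshold for $\eta$. It would also be useful to know how far the sizes of the $m$ regions of attraction can be prescribed.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Equations (4) and (5) give $B(0)=A$. For small $\theta\ge0$, the matrix $F(\theta)$ is a convex combination of circulations with positive weight on $F_A$, and $0<s(\theta)<\mathbf 1$. So $B(\theta)$ is supported on $\mathcal G$ and positive wherever $A$ is. In particular it is irreducible. Since $P(\theta)\mathbf 1=\mathbf 1$, we have $\operatorname{diag}(s(\theta))B(\theta)\bar x(\theta)=\bar x(\theta)$. Hence $B(\theta)\bar x(\theta)>\bar x(\theta)$, so $\rho(B(\theta))>1$, and $\bar x(\theta)$ is the endemic equilibrium.

The identities $P(\theta)\mathbf 1=\mathbf 1$ and $\pi(\theta)^\top P(\theta)=\pi(\theta)^\top$ hold for all small $\theta$, of either sign. So for $D'\in\{I,D\}$, (P1) gives
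$$\sigma\Big(D'\big(-I+\operatorname{diag}(e^\zeta)P(\theta)\big)\Big)=\frac{\pi(\theta)^\top\zeta}{\pi(\theta)^\top D'^{-1}\mathbf 1}+O(|\zeta|^2),$$
uniformly for small $\theta$ and $\zeta$. This estimate does not involve $\kappa$.

Take $\zeta=\kappa(z(\varphi)-z(\theta))$. The matrix on the left is then similar, through $\operatorname{diag}(\bar x(\theta))$, to $D'(-I+\operatorname{diag}(s(\varphi))B(\theta))$. By (6), the right side equals
$$\Big(-\frac{\kappa}{2\,\pi(\theta)^\top D'^{-1}\mathbf 1}+O(\kappa^2)\Big)|\theta-\varphi|^2 .$$
For small $\kappa$, the choice $D'=I$ gives statement 2, and $D'=D$ gives statement 3. ∎

**Proof of Lemma 2.** Fix an affinely independent set $S=\{a_1,\dots,a_q\}\subset\mathbb Z^d$ and a lattice point $v\notin S$. Let $o$ be the centre of the sphere in Step 3, and put $f(Q)=|v-o|_Q^2-|a_1-o|_Q^2$. The centre is obtained by solving a nonsingular linear system, so $f$ is a rational function on the positive definite cone. We show that it is not identically zero by replacing $Q$ with $Q+tbb^\top$, $t>0$, for a suitable $b$.

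If $v$ is outside the affine hull of $S$, choose $b$ with $b^\top a_i$ independent of $i$ and different from $b^\top v$. The centre and radius are unchanged, and $f$ increases by $t\,(b^\top(v-o))^2>0$.

Otherwise $v=\sum_i\alpha_ia_i$ with $\sum_i\alpha_i=1$. As $v\notin S$, we have $q\ge2$ and may assume $\alpha_1\notin\{0,1\}$. Now $f(Q)=|v-o|_Q^2-\sum_i\alpha_i|a_i-o|_Q^2$. This expression is unchanged when $o$ is replaced by any other point, in particular by $a_2$. Choose $b$ with $b^\top(a_1-a_2)=1$ and $b^\top(a_i-a_2)=0$ for $i\ge2$. Then $f$ changes by $t(\alpha_1^2-\alpha_1)\ne0$.

There are countably many pairs $(S,v)$, so almost every positive definite $Q$ is generic. The map $\Gamma\mapsto\Gamma^\top H\Gamma$ is a submersion from the invertible matrices to the symmetric matrices. The image of the invertible matrices with positive entries is therefore open, and it contains a generic matrix. ∎

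## Appendix B. Proof of Theorem 1

We absorb $\Gamma$ into the parameter. That is, we write $B(\theta)$, $s(\theta)$, $\bar x(\theta)$ and $H$ in place of $B(\Gamma\theta)$, $s(\Gamma\theta)$, $\bar x(\Gamma\theta)$ and $\Gamma^\top H\Gamma$. Lemma 1 and (7) still hold, with $\kappa/4$ replaced by some $c_0>0$, and $H$ is now generic.

Let $M_0=M(0,s(0))$, and let $u>0$ satisfy $u^\top M_0=0$ and $u^\top\bar x=1$. By (P1), the restriction of $M_0$ to $u^\perp$ is Hurwitz, and $e^{M_0t}\to\bar xu^\top$ as $t\to\infty$.

We will show that only boundedly many viruses, with neighbouring labels $v_k$, can be present at a limit point of a trajectory. Two lemmas describe such a group of viruses.

For a finite nonempty $K\subset\mathbb Z^d$, let $\Sigma_K$ be the simplex of probability vectors $p=(p_v)_{v\in K}$. Define the mean, the variance and a vector field by
$$\bar v=\sum_vp_vv,\qquad V(p)=\sum_vp_v|v-\bar v|_H^2,\qquad g_K(p)_v=\tfrac12p_v\big(V(p)-|v-\bar v|_H^2\big).$$
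Derivatives in $p$ are taken within the hyperplane $\sum_vp_v=1$.

**Lemma 3.** *For the system $p'=g_K(p)$ on $\Sigma_K$, we have $V'<0$ except at equilibria. There are finitely many equilibria, and all are hyperbolic. Every equilibrium that is not a vertex has a positive eigenvalue.*

*Proof.* Since $\sum_vp_v(v-\bar v)=0$,
$$V'=\sum_vp_v'\,|v-\bar v|_H^2=-\tfrac12\sum_vp_v\big(|v-\bar v|_H^2-V\big)^2,$$
which vanishes only at equilibria.

Let $p$ be an equilibrium with support $S$. Then $S$ lies on the sphere with centre $\bar v$ and squared radius $V$. A maximal affinely independent subset of $S$ contains $\bar v$ in its affine hull. By genericity, this subset is all of $S$, and no other lattice point lies on the sphere. So $S$ determines $\bar v$ and hence $p$, and there are finitely many equilibria.

The Jacobian $J$ at $p$ is block triangular. Each $v\in K\setminus S$ contributes the eigenvalue $\frac12(V-|v-\bar v|_H^2)\ne0$. The remaining block acts on vectors $\alpha$ supported on $S$ with $\sum_v\alpha_v=0$. The derivative of $V$ in such a direction is zero, so
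$$(J\alpha)_v=p_v(v-\bar v)^\top H\sum_{v'\in S}\alpha_{v'}v' .$$
For two such vectors $\alpha$ and $\beta$,
$$\sum_{v\in S}\frac{\beta_v(J\alpha)_v}{p_v}=\Big(\sum_v\beta_vv\Big)^{\!\top}H\Big(\sum_v\alpha_vv\Big).$$
This form is symmetric, and it is positive definite by affine independence. So the block has $|S|-1$ positive eigenvalues. ∎

Next consider (1) with viruses indexed by $v\in K$ and matrices $B_v=B(\varphi+hv)+h^2E_v$. The parameters are $\varphi$, $h$ and $E=(E_v)_{v\in K}$. Where all these viruses are present, use the coordinates
$$r=u^\top w,\qquad p_v=\frac{u^\top x^v}{r},\qquad \xi^v=\frac{x^v}{u^\top x^v},$$
so that $\sum_vp_v=1$, $u^\top\xi^v=1$ and $w=r\sum_vp_v\xi^v$. Put
$$M_v=D\big(-I+\operatorname{diag}(\mathbf 1-w)B_v\big),\qquad \lambda_v=u^\top M_v\xi^v,\qquad \bar\lambda=\sum_vp_v\lambda_v .$$
The dynamics become
$$\dot p_v=p_v(\lambda_v-\bar\lambda),\qquad \dot r=\bar\lambda r,\qquad \dot\xi^v=M_v\xi^v-\lambda_v\xi^v. \tag{9}$$
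These equations are smooth for all $p$ in the hyperplane, including points on or beyond the boundary of $\Sigma_K$.

**Lemma 4.** *There is $\varrho_K>0$ such that, when $|\varphi|$, $\|E_v\|$ and $|h|$ are at most $\varrho_K$, system (9) has a locally invariant manifold that is a graph over a neighbourhood of $\Sigma_K$, with the following properties.*

1. *The graph contains every solution that satisfies $p\in\Sigma_K$, $|r-1|\le\varrho_K$ and $|\xi^v-\bar x|\le\varrho_K$ for all $v\in K$ and $t\in\mathbb R$.*
2. *On the graph, $\dot p=h^2g(p,\varphi,E,h)$. The function $g$ is $C^1$ jointly in its arguments, vanishes at the vertices of $\Sigma_K$, and satisfies $g(p,0,0,0)=g_K(p)$.*

*Proof.* Adjoin the equations $\dot\varphi=0$ and $\dot E=0$. At $h=0$ there is a manifold of equilibria parametrized by $(p,\varphi,E)$, namely
$$r=u^\top\bar x(\varphi),\qquad \xi^v=\bar x(\varphi)/r. \tag{10}$$
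Let $\mathcal K$ be its compact subset where $p\in\Sigma_K$, $\varphi=0$ and $E=0$.

Linearize (9) at a point of $\mathcal K$, with the parameters fixed. As linear coordinates, use the variations of $p$, of $w$, and of the differences $\xi^v-\xi^{v_0}$ for a fixed $v_0\in K$. The linearization is block diagonal in these coordinates:

- Since $u^\top M_0=0$, the variation of $\lambda_v$ does not depend on $v$. So the variation of $p$ is constant.
- The total $w$ obeys (2) with $B=A$. So its block is Hurwitz by (P2).
- The variation of each difference evolves under the restriction of $M_0$ to $u^\perp$, which is Hurwitz.

Thus (P5) applies. The stable subspace is the kernel of the projection onto $(p,\varphi,E,h)$, and this projection is injective on $\mathcal K\times\{0\}$. Near that set, the invariant manifold is therefore a $C^3$ graph over $(p,\varphi,E,h)$. This gives statement 1. At $h=0$ the graph is (10), because it contains all nearby equilibria.

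We now estimate the vector field on the graph, uniformly in $(p,\varphi,E)$. At $h=0$, we have $\dot p=0$, and $r$ and $\xi^v$ do not depend on $p$. Hence $\dot p=O(h)$, and the $p$-derivatives of $\xi^v$ and $w$ are $O(h)$. Invariance then gives
$$\dot\xi^v=O(|h||\dot p|),\qquad \dot w=O(|h||\dot p|). \tag{11}$$
Multiply the last equation of (9) by the left eigenvector of $M_v$ for $\sigma(M_v)$, which is close to $u$. This gives $\lambda_v=\sigma(M_v)+O(|\dot\xi^v|)$. With $s=\mathbf 1-w$, it follows that
$$\lambda_v=\Lambda(\varphi+hv,s)+O(h^2\|E_v\|)+O(|h||\dot p|). \tag{12}$$
Since $s=s(\varphi)+O(h)$, the first identity in (7) shows that $\Lambda(\varphi+hv,s)=\Lambda(\varphi,s)+O(h^2)$. So the $\lambda_v$ differ from each other by $O(h^2)$, and $\dot p=O(h^2)$.

As $\dot p$ is a $C^3$ function of $(p,\varphi,E,h)$, Taylor's formula with integral remainder gives $\dot p=h^2g$ with $g$ of class $C^1$. By (9), $g$ vanishes at the vertices.

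Finally, take $\varphi=0$ and $E=0$. We have $r\xi^v=\bar x+O(h)$ and $\sum_vp_v(v-\bar v)=0$, so
$$\sum_vp_v\big(B(hv)-B(h\bar v)\big)r\xi^v=O(h^2).$$
The equation for $\dot w$, together with (11), now gives $-w+\operatorname{diag}(\mathbf 1-w)B(h\bar v)w=O(h^2)$. The derivative of the left side in $w$ is invertible near $(w,h)=(\bar x,0)$, by (P2). Hence $s=s(h\bar v)+O(h^2)$. By (12) and (7),
$$\lambda_v=-\tfrac12h^2|v-\bar v|_H^2+\partial_s\Lambda(0,s(0))\big(s-s(h\bar v)\big)+O(h^3).$$
The middle term does not depend on $v$, so it cancels in $\lambda_v-\bar\lambda$. This proves $g(p,0,0,0)=g_K(p)$. ∎

**Proof of Theorem 1.** Let $v_k$, $L$ and $h=\eta/L$ be as in (8), and put $\theta_k=hv_k\in[0,2\eta]^d$. To include the robustness claim, we consider any nonnegative matrices
$$B_k=B(\theta_k)+h^2E_k,\qquad \|E_k\|\le\eta\le1 .$$
Below, $C$ denotes constants that do not depend on $m$, $\eta$, the $E_k$ or the trajectory. Likewise, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $m$, the $E_k$ and the trajectory. Since $\|B_k-A\|\le C\eta$, for small $\eta$ each $B_k$ is a layer within distance $\varepsilon$ of $A$.

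Step 1 bounds the margin. Steps 2 and 3 confine every limit set to a region where Lemma 4 applies. Step 4 proves convergence, and Step 5 identifies the limits.

*Step 1 (the margin).* By (P1) and (P2), the terms $h^2E_k$ change each invasion number by at most $C\eta h^2$. For $k\ne l$ we have $|\theta_k-\theta_l|\ge h$. So for small $\eta$, Lemma 1 gives
$$R_{kl}\le1-c_0h^2+C\eta h^2\le1-\tfrac12c_0h^2 .$$
Also $h\ge\eta\,m^{-1/d}$. Once $\eta$ is fixed, the constant $c=\min\{c_0\eta^2/2,\ \eta^3\}$ gives Property 1 and covers the perturbations in the last sentence of the theorem.

*Step 2 (total infection and spatial profiles).* Fix a trajectory starting in $\Delta_+$. Its $\omega$-limit set $\Omega$ is nonempty, compact, connected, and invariant in both time directions.

We have $A_-\le B_k\le A_+$, where $A_-=(1-C\eta)A$ and $A_+=A+C\eta\mathbf 1\mathbf 1^\top$. Summing (1) over $k$ shows that $w$ is a supersolution of (2) with $B=A_-$, and a subsolution with $B=A_+$. By (P2) and (P3),
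$$|w(t)-\bar x|\le o(1)\quad\text{for all large }t. \tag{13}$$
The same bound holds on $\Omega$.

Along a solution in $\Omega$, each $x^k$ therefore solves a linear system whose matrix is $M_0+o(1)$ for all $t\in\mathbb R$. For fixed $T$, its transition matrix over $[t-T,t]$ is $e^{M_0T}+o(1)$. Taking $T$ large and then $\eta$ small makes this matrix arbitrarily close to $\bar xu^\top$, which maps the compact set $\{\xi\ge0:u^\top\xi=1\}$ to $\bar x$. So at every point of $\Omega$,
$$|u^\top w-1|\le o(1),\qquad \Big|\frac{x^k}{u^\top x^k}-\bar x\Big|\le o(1)\quad\text{whenever }x^k\ne0. \tag{14}$$

*Step 3 (only neighbouring viruses remain).* We claim that there is an integer $N$, independent of $m$ and of small $\eta$, such that $\|v_k-v_l\|_\infty\le N$ whenever viruses $k$ and $l$ are present at the same point of $\Omega$.

If $m<2^d$, then $L=1$ and any $N\ge2$ works. So let $m\ge2^d$. Then $m\ge(L+1)^d$, and all points of $\{0,2,\dots,2L\}^d$ are labels. Shift time so that (13) holds for $t\ge0$ and $x^k(0)>0$ for all $k$. Positivity can be arranged because $B_k$ is irreducible and $s(t)>0$ once (13) holds.

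Treat the susceptible vector $s(t)$ of this trajectory as a given input, and write $s_A=\mathbf 1-\bar x$. Let $\xi_*(\theta)$ be the right eigenvector of $M(\theta,s_A)$ for $\Lambda(\theta,s_A)$, normalized by $u^\top\xi_*=1$. For $\theta\in[0,2\eta]^d$, define $y$ and $\psi$ by
$$\dot y=M(\theta,s(t))\,y,\qquad y(0,\theta)=\xi_*(\theta),\qquad \psi(t,\theta)=\log u^\top y(t,\theta).$$
With $M=M(\theta,s(t))$, the profile $\xi=y/u^\top y$ and the function $\psi$ satisfy
$$\dot\xi=M\xi-(u^\top M\xi)\xi,\qquad \dot\psi=u^\top M\xi,\qquad \psi(0,\theta)=0 .$$

Differentiating the first equation twice in $\theta$ gives a closed smooth system for $Y=(\xi,\partial_\theta\xi,\partial_\theta^2\xi)$, with input $(\theta,s(t))$. Here $u^\top\xi=1$, and the derivatives of $\xi$ lie in $u^\perp$. For the constant input $(0,s_A)$, the point
$$Y_0=\big(\xi_*(0),\partial_\theta\xi_*(0),\partial_\theta^2\xi_*(0)\big)$$
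is an equilibrium. Its Jacobian is block triangular, and each diagonal block is the restriction of $M_0$ to $u^\perp$. By (P4) and (13), $|Y(t)-Y_0|\le o(1)$ for all $t\ge0$ and $\theta\in[0,2\eta]^d$.

Now $\partial_\theta^2\dot\psi$ is a continuous function of $(Y,\theta,s)$. Its value at $(Y_0,0,s_A)$ is $\partial_\theta^2\Lambda(0,s_A)=-H$. Integrating in time, we obtain for small $\eta$
$$-2tH\preceq\partial_\theta^2\psi(t,\theta)\preceq-\tfrac12tH. \tag{15}$$

The true state $x^j$ of virus $j$ solves the Metzler system with matrix $M(\theta_j,s(t))+h^2D\operatorname{diag}(s(t))E_j$. Since $\xi$ stays close to the positive vector $\bar x$, the vector $D\operatorname{diag}(s)E_jy$ lies between $-C\eta y$ and $C\eta y$. So $e^{C\eta h^2t}y(t,\theta_j)$ is a supersolution of that system, and $e^{-C\eta h^2t}y(t,\theta_j)$ is a subsolution. Comparing $x^j$ with positive multiples of these gives
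$$\big|\log u^\top x^j(t)-\psi(t,\theta_j)\big|\le C\eta h^2t+O(1).$$
In this step, $O(1)$ may depend on the network and the trajectory, but not on $t$. Since $x^j$ is bounded,
$$\psi(t,\theta_j)\le C\eta h^2t+O(1)\quad\text{for all }j. \tag{16}$$

Suppose that $k$ and $l$ are present at the same point of $\Omega$. Along some sequence $t\to\infty$, both $\psi(t,\theta_k)$ and $\psi(t,\theta_l)$ are then at least $-C\eta h^2t-O(1)$. Let $\theta_c=(\theta_k+\theta_l)/2$. Along that sequence, the upper bound in (15) gives
$$\psi(t,\theta_c)\ge\tfrac1{16}th^2|v_k-v_l|_H^2-C\eta h^2t-O(1).$$
On the other hand, $\theta_c=\sum_j\alpha_j\theta_j$ is a convex combination in which the $v_j$ are the corners of a cube of side 2 in the even grid. The lower bound in (15), together with (16), gives
$$\psi(t,\theta_c)\le\sum_j\alpha_j\psi(t,\theta_j)+t\sum_j\alpha_j|\theta_j-\theta_c|_H^2\le\big(C\eta+4d\|H\|\big)th^2+O(1).$$
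Divide both inequalities by $th^2$ and let $t\to\infty$. We obtain $|v_k-v_l|_H^2\le64d\|H\|+C\eta$, which proves the claim.

*Step 4 (convergence).* By Step 3, the labels present along any solution in $\Omega$ form a set $a+K$, with $a\in\{0,\dots,2L\}^d$ and $\emptyset\ne K\subset\{0,\dots,N\}^d$. We take $a$ to be their coordinatewise minimum. The list of possible $K$ is finite and does not depend on $m$.

For small $\eta$, (14) therefore lets us apply Lemma 4 with $\varphi=ha$. The solution lies on the invariant graph. In the time $\tau=h^2t$ it obeys $p'=g(p)$, where
$$\|g-g_K\|_{C^1(\Sigma_K)}\le o(1). \tag{17}$$

We next make two choices that depend only on the finite list of fields $g_K$.

First, choose small open balls, with disjoint closures, around the equilibria of each $g_K$. We take them so small that, for small $\eta$, (17) implies:

- **(a)** In each ball, at most one solution of $p'=g(p)$ in $\Sigma_K$ remains for all $\tau\in\mathbb R$.
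- **(b)** If the centre of a ball is not a vertex, then $\partial_pg$ has an eigenvalue with positive real part at every point of $\Sigma_K$ in that ball.

Statement (b) follows from Lemma 3 and continuity of eigenvalues. For (a), the difference $e$ of two such solutions is bounded and satisfies $e'=(J+\tilde J(\tau))e$, where $J$ is hyperbolic and $\tilde J$ is uniformly small. The variation-of-constants formula for bounded solutions gives $\sup|e|\le C\sup\|\tilde J\|\sup|e|$, so $e=0$.

Second, let $\mathcal C$ be the finite set of values of $V$ at the equilibria of all the $g_K$. By Lemma 3 and compactness, there is $\gamma>0$ such that $V$ falls by at least $4\gamma$ in unit time along every solution of $p'=g_K(p)$ starting in $\Sigma_K$ outside the balls. Decrease $\gamma$ so that distinct points of $\mathcal C$ are more than $2\gamma$ apart. For small $\eta$, compactness, (17) and Gronwall's inequality give the following for solutions of $p'=g(p)$ in $\Sigma_K$:

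- **(c)** $V'<0$ wherever $\operatorname{dist}(V,\mathcal C)\ge\gamma$.
- **(d)** $V$ falls by at least $3\gamma$ in unit time from any starting point outside the balls.

Now define $V$ on $\Delta\setminus\{0\}$ by the same variance formula, using all $m$ labels and the weights $p_k=u^\top x^k/u^\top w$. This function is smooth. Since variance is translation invariant, it agrees with the earlier $V$ along each solution in $\Omega$.

Suppose that $V$ takes a value $b$ on $\Omega$ with $\operatorname{dist}(b,\mathcal C)\ge\gamma$. By (c) and invariance, $V$ takes values both above and below $b$ on $\Omega$. So the original trajectory has arbitrarily late times at which $V=b$ and $\dot V\ge0$. A limit of the corresponding states lies in $\Omega$ and contradicts (c).

Since $V(\Omega)$ is connected, it therefore lies within distance $\gamma$ of a single point of $\mathcal C$. By (d), no solution in $\Omega$ is ever outside the balls, so each one stays in a single ball. Applying (a) to its time translates shows that its $p$-component is constant. The solution lies on a graph over $p$, so it is an equilibrium.

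Let $\mathcal Q$ be the union of the sets $\Omega$ over all trajectories starting in $\Delta_+$. By (a) and the graph property, $\mathcal Q$ has at most one point for each set of present viruses and each ball. Thus $\mathcal Q$ is finite. Each $\Omega$ is connected, so it is a single point. Hence every trajectory starting in $\Delta_+$ converges.

*Step 5 (the limits).* By (13), the zero state is not in $\mathcal Q$. A point of $\mathcal Q$ with one virus present is a survival-of-the-fittest equilibrium.

Consider a point of $\mathcal Q$ with $|K|\ge2$. Its vector $p$ has positive entries. Its ball cannot be centred at a vertex, because that vertex would be a second constant solution in the ball, contrary to (a). By (b), the dynamics on the invariant graph have an eigenvalue with positive real part at this point. The coordinates in (9) are a local diffeomorphism there, and the states with the other viruses absent form an invariant subspace of (1). So the Jacobian of (1) also has such an eigenvalue.

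By (P6) and the finiteness of $\mathcal Q$, the states in $\Delta_+$ that converge to coexistence equilibria form a null set. The set $\Delta\setminus\Delta_+$ is also null. By Step 1, the $m$ regions of attraction are relatively open in $\Delta$, so the complement of their union is closed. This proves Property 2.

Finally, let $m=2$. Every coexistence equilibrium lies in $\Delta_+$ and hence in $\mathcal Q$. For $|K|=2$, the only equilibrium of $g_K$ that is not a vertex is $(\frac12,\frac12)$. So there is at most one coexistence equilibrium.

There is also at least one. The convex set $\Delta_+$ meets both regions of attraction, and it cannot be the union of two disjoint nonempty relatively open sets. Some trajectory from $\Delta_+$ therefore has a different limit.

In the coordinates of (9), the Jacobian at this equilibrium is within $o(1)$ of the linearization computed in the proof of Lemma 4. That linearization has one zero eigenvalue and $2n-1$ eigenvalues in the open left half-plane, all independent of $p$. For small $\eta$, the Jacobian thus has $2n-1$ stable eigenvalues, and the remaining one is the unstable eigenvalue found above. This proves Property 3.

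We have imposed finitely many smallness conditions on $\eta$, none depending on $m$. Taking $E_k=0$ gives layers on $\mathcal G$ with $B_1=B(0)=A$. ∎

## Appendix C. Proof of Theorem 2

For probability vectors or circulations $\alpha$ and $\beta$, write $\mathrm{KL}(\alpha\|\beta)=\sum_i\alpha_i\log(\alpha_i/\beta_i)$, with the sum over entries where $\alpha_i>0$. When $\alpha$ vanishes wherever $\beta$ does, Jensen's inequality and $\log t\le t-1$ give
$$0\le\mathrm{KL}(\alpha\|\beta)\le\sum_{\beta_i>0}\frac{(\alpha_i-\beta_i)^2}{\beta_i}. \tag{18}$$
The following rounding lemma is uniform over all circulations, including those with very small entries.

**Lemma 5.** *Let $d\ge1$. There are constants $C_2,h_0>0$, depending only on $\mathcal G$, with the following property. For each $h\in(0,h_0]$ there is a set $\mathcal M_h$ of at most $C_2h^{-d}$ vectors such that, for every circulation $F$, some circulation $\tilde F$ has its marginal in $\mathcal M_h$ and satisfies $\mathrm{KL}(\tilde F\|F)\le C_2h^2$.*

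*Proof.* All constants in this proof depend only on $\mathcal G$. Let $q$ be the number of cycles, and write $F=\sum_Z\beta_ZF_Z$ with $\beta$ a probability vector. Choose a cycle $Z_0$ of largest weight, so that $\beta_{Z_0}\ge1/q$. Take $h^2\le1/q$, and move every weight smaller than $h^2$ onto $Z_0$. Call the result $\beta'$.

Order the cycles by nonincreasing $\beta'$, starting with $Z_0$. Go through the list, and select a cycle whenever its $\nu_Z$ is outside the span of those already selected. This gives a basis $\nu_{Z_0},\dots,\nu_{Z_d}$. Write
$$\sum_Z\beta'_Z\nu_Z=\sum_{j=0}^d\alpha_j\nu_{Z_j}.$$
The expansion of $\nu_Z$ in this basis can involve $\nu_{Z_j}$ only if $\beta'_Z\le\beta'_{Z_j}$. There are finitely many possible bases, so $|\alpha_j|\le b\,\beta'_{Z_j}$ for a constant $b$.

For $j=1,\dots,d$, round $\alpha_j$ up to the nearest point $\alpha_j+e_j$ of the grid $\{\pm i^2h^2:i=0,1,2,\dots\}$. Then $0\le e_j\le2h\sqrt{|\alpha_j|}+h^2$. If $\beta'_{Z_j}=0$, then $\alpha_j=0$ and $e_j=0$. Otherwise $\beta'_{Z_j}=\beta_{Z_j}\ge h^2$, and
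$$e_j\le(2\sqrt b+1)\,h\sqrt{\beta_{Z_j}} .$$

Obtain $\tilde\beta$ from $\beta'$ by moving weight $e_j$ from $Z_0$ to $Z_j$ for each $j\ge1$. For small $h$, this is a probability vector, and it vanishes wherever $\beta$ does. Put $\tilde F=\sum_Z\tilde\beta_ZF_Z$. The log-sum inequality and (18) give
$$\mathrm{KL}(\tilde F\|F)\le\mathrm{KL}(\tilde\beta\|\beta)\le\sum_{\beta_Z>0}\frac{(\tilde\beta_Z-\beta_Z)^2}{\beta_Z}=O(h^2).$$
Indeed, each removed weight contributes less than $h^2$, and each rounding contributes at most $(2\sqrt b+1)^2h^2$. The weight $\beta_{Z_0}\ge1/q$ changes by $O(h)$.

The marginal of $\tilde F$ has coordinates summing to one in the chosen basis. It is therefore determined by the basis and by the $d$ grid values $\alpha_j+e_j$. For small $h$ these lie in $[-b-1,b+1]$, which contains $O(1/h)$ grid points. So there are $O(h^{-d})$ possible marginals. ∎

**Proof of Theorem 2.** Let $P_k$, $\pi^k$ and $F_k$ be the stochastic matrix, stationary distribution and circulation associated with $B_k$ through (4). Put $s^k=\mathbf 1-\bar x^k$. By similarity, $R_{kl}$ is the Perron root of the matrix with entries $(s_i^l/s_i^k)(P_k)_{ij}$. Let $y>0$ be its right Perron vector.

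Let $\tilde F$ be a circulation with marginal $\mu$ and $\mathrm{KL}(\tilde F\|F_k)<\infty$. Then
$$R_{kl}=\sum_{i,j}\mu_i\frac{s_i^l}{s_i^k}(P_k)_{ij}\frac{y_j}{y_i}\ \ge\sum_{\tilde F_{ij}>0}\tilde F_{ij}\cdot\frac{s_i^l}{s_i^k}\cdot\frac{\mu_i}{\pi_i^k}\cdot\frac{(F_k)_{ij}}{\tilde F_{ij}}\cdot\frac{y_j}{y_i}.$$
Take logarithms and apply Jensen's inequality. The terms in $y$ cancel, because $\tilde F$ has equal row and column sums. Dropping the nonnegative term $\mathrm{KL}(\mu\|\pi^k)$ leaves
$$\log R_{kl}\ge\sum_i\mu_i\log\frac{s_i^l}{s_i^k}-\mathrm{KL}(\tilde F\|F_k).$$
The first term changes sign when $k$ and $l$ are exchanged. So if $\tilde F_k$ and $\tilde F_l$ are circulations with the same marginal, then
$$\log(R_{kl}R_{lk})\ge-\mathrm{KL}(\tilde F_k\|F_k)-\mathrm{KL}(\tilde F_l\|F_l). \tag{19}$$

A directed cycle carries only one circulation. Taking $\tilde F_k=F_k=F_l=\tilde F_l$ in (19) gives $R_{kl}R_{lk}\ge1$. With Proposition 1, this proves the first statement.

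Now let $d\ge1$, and put $h=(2C_2/m)^{1/d}$. If $h\le h_0$, apply Lemma 5 to $F_1,\dots,F_m$. Since $|\mathcal M_h|\le m/2$, two indices $k\ne l$ receive the same marginal. By (19),
$$\max\{R_{kl},R_{lk}\}\ge e^{-C_2h^2}\ge1-C_2h^2,$$
so $\delta\le C_2h^2$. If $h>h_0$, then $\delta\le1\le h^2/h_0^2$. In both cases $\delta\le C_{\mathcal G}\,m^{-2/d}$. ∎

## References

[1] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, 1976.

[2] C. Castillo-Chavez, W. Huang, and J. Li, "Competitive exclusion and coexistence of multiple strains in an SIS STD model," *SIAM Journal on Applied Mathematics*, vol. 59, 1999.

[3] F. D. Sahneh and C. Scoglio, "Competitive epidemic spreading over arbitrary multilayer networks," *Physical Review E*, vol. 89, 062817, 2014.

[4] P. E. Paré, J. Liu, C. L. Beck, A. Nedić, and T. Başar, "Multi-competitive viruses over time-varying networks with mutations and human awareness," *Automatica*, vol. 123, 109330, 2021.

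[5] M. Ye, B. D. O. Anderson, and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," *SIAM Journal on Control and Optimization*, vol. 60, 2022.

[6] M. Ye, B. D. O. Anderson, A. Janson, S. Gracy, and K. H. Johansson, "Competitive epidemic networks with multiple survival-of-the-fittest outcomes," arXiv:2111.06538.

[7] B. D. O. Anderson and M. Ye, "Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory," arXiv:2210.11044.

[8] S. Gracy, M. Ye, B. D. O. Anderson, and C. A. Uribe, "Towards understanding the endemic behavior of a competitive tri-virus SIS networked model," arXiv:2303.16457.

[9] G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Review*, vol. 78, 1950.

[10] G. Meszéna, M. Gyllenberg, F. J. Jacobs, and J. A. J. Metz, "Link between population dynamics and dynamics of Darwinian evolution," *Physical Review Letters*, vol. 95, 078105, 2005.

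[11] F. Dercole and S. A. H. Geritz, "Unfolding the resident–invader dynamics of similar strategies," *Journal of Theoretical Biology*, vol. 394, 2016.

[12] S. Madec and E. Gjini, "Predicting N-strain coexistence from co-colonization interactions: epidemiology meets ecology and the replicator equation," *Bulletin of Mathematical Biology*, vol. 82, 2020.

[13] A. Lorz, S. Mirrahimi, and B. Perthame, "Dirac mass dynamics in multidimensional nonlocal parabolic equations," *Communications in Partial Differential Equations*, vol. 36, 2011.

[14] R. S. Cantrell and K.-Y. Lam, "On the evolution of slow dispersal in multispecies communities," *SIAM Journal on Mathematical Analysis*, vol. 53, 2021.

[15] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proceedings of the National Academy of Sciences*, vol. 72, 1975.

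[16] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. Academic Press, 1979.

[17] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[18] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[19] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *Journal of Differential Equations*, vol. 31, 1979.

[20] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
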